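\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{On the Distribution Learned by Herding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Herding was designed to replace maximum entropy learning in Markov random fields, yet its general guarantees concern only the moments that it is given. We describe the whole distribution that it produces, on any finite state space with rational features. For almost every moment vector and every initialization, the pseudo-samples have a limiting distribution, which is given by one of locally finitely many polynomials in the moments. Unless the model consists of independent categorical variables, this limit differs from the maximum entropy distribution at almost every moment vector, and herding is statistically inconsistent. The maximum entropy distribution is missed in the same way by every finite-memory variant that selects its samples by rational linear tests and matches the moments at rate $O(1/t)$.
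\end{abstract}

\section{Introduction}

Given a feature map $\Phi$ on a set $\X$ and a vector $\mu$ of moments, the herding algorithm of \citet{welling09} runs the recursion
\begin{equation}\label{eq:herding}
x_{t+1}\in\arg\max_{x\in\X}\ \langle w_t,\Phi(x)\rangle,
\qquad
w_{t+1}=w_t+\mu-\Phi(x_{t+1}).
\end{equation}
The points $x_t$ are then used in place of samples from the maximum entropy distribution $p_\mu$ with moments $\mu$, which is usually intractable.

Two things are asked of these points. The first is that their empirical distribution $\hat p_t=\frac1t\sum_{i\le t}\delta_{x_i}$ has nearly the right moments. This is well understood in finite dimensions: the error is $O(1/t)$ \citep{chen10}, and \citet{bach12} identified Eq.~\eqref{eq:herding} with a conditional gradient method that minimizes it.

The second is that $\hat p_t$ gives sensible answers to queries that the moments do not determine. This is what would make herding a learning algorithm. \citet{bach12} studied it numerically. They observed convergence to $p_\mu$ for independent bits and conjectured that it holds there for almost every $\mu$. They found failures in models with interactions, and asked whether fast moment matching and high entropy are in conflict. To our knowledge, it has not even been shown that $\hat p_t$ converges on a general Ising model.

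We answer these questions for finite state spaces with rational features, a class that contains all discrete Markov random fields with their usual features. Our results are as follows.
\begin{itemize}
\item[--] For almost every $\mu$, the distribution $\hat p_t$ converges from every initialization. The weights $w_t$ become uniformly distributed on a finite union of polytopes, and the limiting probabilities are locally polynomials in $\mu$ (Theorem~\ref{thm:limit}).
\item[--] If the model is not one of independent categorical variables, then for almost every $\mu$ no initialization leads to $p_\mu$ (Theorem~\ref{thm:maxent}). This applies to every Ising or Potts model whose graph has a vertex of degree at least two.
\item[--] In these models, herding does not recover the true distribution even when the data come from the model and both the sample size and the running time tend to infinity (Corollary~\ref{cor:data}).
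\item[--] Local search, rational learning rates and finite memory do not remove the bias. Within the class of schemes defined in Section~\ref{sec:setup}, a moment error of $O(1/t)$ excludes convergence to $p_\mu$, in the same models and for almost every $\mu$.
\end{itemize}

\section{Distribution estimation}\label{sec:setup}

Let $\X$ be a finite set with at least two elements, and let $\Phi$ be an injective map from $\X$ to a Euclidean space, with rational coordinates. The marginal polytope $\M$ is the convex hull of $\Phi(\X)$.

\paragraph{Lattice coordinates.}
The samples in Eq.~\eqref{eq:herding} do not change if we translate $\Phi$ and $\mu$ by the same vector, multiply $\Phi$, $\mu$ and $w_0$ by the same positive number, or project $w_0$ on the span of the differences $\Phi(x)-\Phi(x')$. We may thus assume that $\Phi$ is integer-valued and takes the value $0$, and use a basis of the lattice generated by $\Phi(\X)$ as coordinates. From now on $\Phi(\X)\subset\Z^d$, the polytope $\M\subset\R^d$ has nonempty interior, $w_t\in\R^d$, and the inner product $\langle\cdot,\cdot\rangle$ has an integer Gram matrix. ``Almost every'' refers to Lebesgue measure.

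We call $\mu$ \emph{nonresonant} if $1,\mu_1,\dots,\mu_d$ are linearly independent over $\mathbb{Q}$. By the Kronecker--Weyl theorem, every orbit of the rotation $z\mapsto z+\mu$ of $\T^d=\R^d/\Z^d$ is then equidistributed, and Lebesgue measure is the only invariant probability measure.

\paragraph{Maximum entropy.}
For $\mu$ in the interior of $\M$, the entropy has a unique maximizer $p_\mu$ among the distributions under which $\Phi$ has mean $\mu$. The function $\log p_\mu(x)$ is affine in $\Phi(x)$, and $\mu\mapsto p_\mu$ is real-analytic \citep[see, e.g.,][]{wj08}.

We say that $\Phi$ is an \emph{independence model} if $\X$ can be identified with a product $J_1\times\dots\times J_r$ in such a way that the affine functions of $\Phi(x)$ are exactly the sums of functions of one coordinate. The case $r=1$ is the saturated model.

\paragraph{Herding schemes.}
A \emph{scheme} consists of a finite set $S$ of memory states, finitely many nonconstant affine functions on $\R^d$ with rational coefficients (the \emph{tests}), and a rule. The rule computes the sample $x_{t+1}$ and the memory $\sigma_{t+1}\in S$ from $\sigma_t$ and the signs of the tests at $w_t$. The weights are updated as in Eq.~\eqref{eq:herding}.

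Herding with a fixed order for breaking ties is a scheme without memory. Other examples are herding with a different rational learning rate for each feature, and herding in which the maximization is replaced by deterministic coordinate ascent from the previous sample. There are countably many schemes.

A run of a scheme is \emph{stable} if $(w_t)$ is bounded. Since $w_t-w_0=t\mu-\sum_{i\le t}\Phi(x_i)$, this says exactly that the moment error is $O(1/t)$. Herding is stable for interior $\mu$ \citep{chen10}. Indeed, let $R$ be the diameter of $\M$ and $b$ the distance from $\mu$ to its boundary. Then $\|w_{t+1}\|^2\le\|w_t\|^2-2b\|w_t\|+R^2$, so that
\begin{equation}\label{eq:stable}
\limsup_{t\to\infty}\|w_t\|\le R^2/b+R\qquad\text{for every } w_0 .
\end{equation}

\section{Related work}

Our analysis draws on work about herding, on the ergodic theory of piecewise translations, and on algebraic statistics.

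\subsection{The learning bias of herding}

\citet{wc10} related herding of a single bit to Sturmian sequences. For independent bits, convergence to $p_\mu$ follows from the Kronecker--Weyl theorem, as in the analysis of empty graphs by \citet{bornn13}. For other models the evidence has been numerical. \citet{cw16} report that the entropy is usually below its maximum and varies with the learning rates, and that the attractor is often fractal for random real features. \citet{yamashita21} propose an extension of herding with an explicit entropy objective.

\subsection{Piecewise translations}

Eq.~\eqref{eq:herding} is a non-invertible piecewise translation, closely related to error diffusion with constant input. Such maps can have Cantor attractors \citep{bk95}. When $\M$ is a simplex, the map projects to a rotation of a torus \citep{adler10}, and for acute simplices the attractor of error diffusion is a lattice tile \citep{adler17}. \citet{gt05} obtained attractors made of several tiles in sigma-delta quantization. The closest result to ours is that of \citet{volk17}: a piecewise translation of $\R^d$ with $d+1$ pieces and an ergodic rotation factor reaches its attractor in finite time. Section~\ref{sec:attractor} builds on these ideas. With $d+1$ pieces, however, the moments already determine the frequencies of the samples, so the question studied here does not arise.

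With more pieces one needs ergodicity on the attractor, which is a finite extension of a rotation. Such an extension can be minimal without being uniquely ergodic \citep{veech69}. For flows on a fixed translation surface, \citet{kms86} proved unique ergodicity in almost every direction. Our attractors have arbitrary dimension and change with $\mu$, so we give a direct proof. Its monotone quantity comes from the energy and commutator methods for velocity averaging in kinetic theory \citep{al21,jlt22}. The idea of using such identities to study invariant functions on flat surfaces is not ours either. We recall it from \citet{fm25} and from a 2026 OpenAI preprint on triangular billiards. We use no result from these works.

\subsection{Closed-form maximum likelihood}

\citet{huh14} showed that a rational maximum likelihood estimator is a product of powers of linear forms. \citet{cc20} studied the polynomial estimators that arise from strict linear precision, and conjectured that they occur only for products of dilated simplices. Proposition~\ref{prop:poly} is a statement of this type for the uniform base measure. The first step of its proof is an elementary case of Huh's factorization.

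\section{Herding as an automaton driven by a rotation}\label{sec:main}

Let $\mathcal{P}$ be the countable set of polynomial maps $\R^d\to\R^{\X}$ of degree at most $d$ with rational coefficients.

\begin{theorem}\label{thm:limit}
There is a null set $\Nc\subset\M$, depending only on $\Phi$, such that the following holds for every $\mu\in\M\setminus\Nc$.
\begin{itemize}
\item[(a)] For every stable run of every scheme, $\hat p_t$ converges to $P(\mu)$ for some $P\in\mathcal{P}$.
\item[(b)] There are a neighborhood $W$ of $\mu$ and finitely many $P_1,\dots,P_k\in\mathcal{P}$ such that, for every $\mu'\in W\setminus\Nc$, every initialization and every way of breaking ties, herding with moments $\mu'$ has one of the limits $P_i(\mu')$.
\item[(c)] In every run of herding with moments $\mu$, the weights $w_t$ are equidistributed in a finite union of polytopes of integer volume. The limit of $\hat p_t$ is the law of $\arg\max_x\langle w,\Phi(x)\rangle$ for $w$ uniform in this set.
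\end{itemize}
\end{theorem}

The rest of this section proves the theorem.

\subsection{Reduction to an automaton}

Fix a scheme. Since $\Phi$ is integer-valued, $z_t=w_t \bmod \Z^d$ satisfies $z_{t+1}=z_t+\mu$. We show that the remaining information is the state of a finite automaton that reads $z_t$.

Clear the denominators of the tests. Let $\U\subset\Z^d\setminus\{0\}$ consist of their linear parts and of the vectors $2e_1,\dots,2e_d$, and set
\[
\Hc=\{z\in\T^d:\ u^\top z\in\Z\ \text{ for some } u\in\U\}.
\]
The connected components of $\T^d\setminus\Hc$ are open convex polytopes, which we call \emph{cells}. If $\mu$ is nonresonant, each condition $u^\top z_t\in\Z$ holds for at most one $t$. In particular herding meets finitely many ties, and after the last one it is a run of a scheme.

Write $[w]$ for $w$ rounded down coordinatewise to $\frac12\Z^d$, and put
\[
\tilde w_{t+1}=[w_t]+[\mu]-\Phi(x_{t+1}),\qquad q_t=(\sigma_t,\tilde w_t).
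\]
Then $w_t\in\tilde w_t+[0,1)^d$, so $\tilde w_t$ and $z_t$ determine $w_t$. Moreover, $\tilde w_t$ and the cell of $z_t$ determine $[w_t]$ and the signs of all tests at $w_t$. Thus, once $[\mu]$ is fixed, $x_{t+1}$ and $q_{t+1}$ are functions of $q_t$ and of the cell of $z_t$.

To make the state space finite, we fix an integer radius and send all states with $\|\tilde w\|$ above it to one absorbing state, whose output is arbitrary. For nonresonant $\mu$ and a large enough radius, a stable run is eventually an orbit, avoiding the absorbing state, of the map
\[
T_\mu(z,q)=(z+\mu,\ \tau_z q)\qquad\text{on } \T^d\times Q .
\]
Here $Q$ is finite, and $\tau_z:Q\to Q$ depends only on the cell of $z$. On $\Hc$ we let $\tau_z$ be the identity.

Only countably many automata arise in this way. For herding, Eq.~\eqref{eq:stable} shows that a single automaton serves for all runs and all moment vectors near a given nonresonant one. We now fix an automaton and consider $T_\mu$ for all $\mu\in\R^d$. We write $\lambda$ for the product of Lebesgue measure and counting measure on $\T^d\times Q$.

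\subsection{The attractor}\label{sec:attractor}

We first record a standard fact about parametric polytopes.

\begin{lemma}\label{lem:slice}
Let $\Pi_\mu\subset(0,1)^d$ be the set of points $z$ that satisfy a finite system of strict affine inequalities in $(z,\mu)$ with rational coefficients. In a neighborhood of a nonresonant $\bar\mu$, the set $\Pi_\mu$ is either always empty or never empty, and its volume is a polynomial in $\mu$ of degree at most $d$ with rational coefficients.
\end{lemma}

\begin{proof}
Any $d$ constraints that are linearly independent in $z$ define a candidate vertex, which is a rational affine function of $\mu$. So is the slack of each constraint at this point. By nonresonance, each slack is either identically zero or nonzero at $\bar\mu$. Near $\bar\mu$, the list of vertices and of constraints that are tight at each vertex is therefore constant. This list decides whether $\Pi_\mu$ is empty, and a fixed triangulation expresses the volume as a sum of determinants.
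\end{proof}

A \emph{$\mu$-itinerary} of length $k$ is the sequence of cells visited by $z,z+\mu,\dots,z+(k-1)\mu$, for some $z$ such that these points avoid $\Hc$. Its \emph{rank} is the size of the image of $\tau_{z+(k-1)\mu}\circ\dots\circ\tau_z$. We call $n\ge1$ a \emph{horizon} at $\bar\mu$ if, for all $\mu$ in a neighborhood of $\bar\mu$, all $\mu$-itineraries of lengths $n$ and $n+1$ have one and the same rank $m$.

\begin{lemma}\label{lem:horizon}
Every nonresonant $\bar\mu$ has a horizon.
\end{lemma}

\begin{proof}
Choose a $\bar\mu$-itinerary of the smallest possible rank $m$, and let $k$ be its length. It is followed by all points of some ball, for all $\mu$ near $\bar\mu$. By compactness, every orbit of the rotation by $\bar\mu$ enters the concentric ball of half the radius within some time $n_0$. Hence, for $\mu$ near $\bar\mu$, every $\mu$-itinerary of length at least $n=n_0+k$ contains the chosen one and has rank at most $m$. By Lemma~\ref{lem:slice}, the $\mu$-itineraries of lengths $n$ and $n+1$ are also $\bar\mu$-itineraries when $\mu$ is near $\bar\mu$. They thus have rank at least $m$.
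\end{proof}

Fix a horizon $n$ at a nonresonant $\bar\mu$. For $\mu$ near $\bar\mu$, define
\[
A_\mu(z)=\tau_{z-\mu}\circ\dots\circ\tau_{z-n\mu}(Q).
\]
If $z-n\mu,\dots,z$ avoid $\Hc$, then $\tau_zA_\mu(z)\subset A_\mu(z+\mu)$, and these two sets and $A_\mu(z)$ all have $m$ elements. Therefore
\begin{equation}\label{eq:bij}
\tau_z\ \text{ is a bijection from } A_\mu(z)\text{ onto } A_\mu(z+\mu).
\end{equation}

A \emph{piece} is a set $\Pi\times\{q\}$, where $\Pi$ is a connected component of the complement of $\bigcup_{|j|\le n}(\Hc-j\mu)$ and $q\in A_\mu(z)$ for $z\in\Pi$. The \emph{attractor} is the union of the pieces. By Eq.~\eqref{eq:bij}, $T_\mu$ is a $\lambda$-preserving bijection of the attractor, up to null sets. Join two pieces if $T_\mu$ maps a nonempty open subset of one into the other. The \emph{components} $\A^1_\mu,\dots,\A^k_\mu$ of the attractor are the unions of the pieces in the connected components of this graph. Let $\lambda^i_\mu$ be the normalized restriction of $\lambda$ to $\A^i_\mu$. It is invariant under $T_\mu$.

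\begin{proposition}\label{prop:attractor}
Near $\bar\mu$, the pieces can be labeled so that their graph does not depend on $\mu$. Each $\lambda(\A^i_\mu)$ is a constant integer, and the law of the output under $\lambda^i_\mu$ is $P_i(\mu)$ for some $P_i\in\mathcal{P}$. An orbit whose torus coordinate eventually avoids $\Hc$ eventually stays in one component.
\end{proposition}

\begin{proof}
Label each $\Pi\subset(0,1)^d$ by the integer parts of the numbers $u^\top(z+j\mu)$, for $u\in\U$ and $|j|\le n$. The label determines $A_\mu(z)$ and $\tau_z$, and together with $q$ it determines the output. By Lemma~\ref{lem:slice}, the set of labels that occur is locally constant and the volumes are rational polynomials of degree at most $d$. The same lemma with $-n\le j\le n+1$ shows that the edges are locally constant.

By Eq.~\eqref{eq:bij}, the number of points of $\A^i_\mu$ above $z$ is invariant under the rotation. It is thus almost everywhere constant when $\mu$ is nonresonant. So $\lambda(\A^i_\mu)$ is an integer for a dense set of $\mu$, and it is constant by continuity.

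Finally, an orbit as in the statement eventually lies in the attractor, by the definition of $A_\mu$. Pieces are open and $T_\mu$ acts on each of them by a translation, so consecutive points lie in joined pieces.
\end{proof}

\subsection{Invariant sets are polyhedral}

It remains to exclude that a component splits further into measurable invariant sets. This is the main step.

\begin{proposition}\label{prop:regular}
Let $F:\T^d\times Q\times\R^d\to\{0,1\}$ be a Borel function such that $F(T_\mu(z,q),\mu)=F(z,q,\mu)$ everywhere. For almost every $\bar\mu$ and every horizon at $\bar\mu$, the function $F(\cdot,\bar\mu)$ is almost everywhere constant on each piece.
\end{proposition}

Orbits with different values of $\mu$ drift apart linearly. We will see that this makes a quadratic functional of $F$ increase, at a rate equal to the squared derivative of an average of $F$ over $\mu$. Invariance makes the same functional nearly periodic in time, which bounds the derivative. Because the maps $\tau_z$ are not invertible, the attractors at two points can be compared only along a path, and the result depends on the path. Steps 1 and 2 handle this difficulty.

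\begin{proof}
Fix $\xi\in\R^d$ with $u^\top\xi\ne0$ for all $u\in\U$, and write $\mu(s)=\bar\mu+s\xi$. By the Lebesgue differentiation theorem for $L^1(\lambda)$-valued functions and Fubini's theorem, almost every $\bar\mu$ is nonresonant and satisfies
\begin{equation}\label{eq:lebesgue}
\lim_{\delta\to0}\ \frac1\delta\int_0^\delta\big\|F(\cdot,\mu(s))-F(\cdot,\bar\mu)\big\|_{L^1(\lambda)}\,ds=0 .
\end{equation}
Fix such a $\bar\mu$ and a horizon $n$, with rank $m$. Let $0<\eps<\delta<1/10$ and $I=(0,\delta)$, with $\delta$ small enough that Eq.~\eqref{eq:bij} holds for all $\mu(s)$ with $s\in I$. Constants $C$ are independent of $\eps$ and $\delta$. The symbol $o(1)$ refers to $\eps\to0$ with $\delta$ fixed.

\step{Step 1: comparing attractors.}
Given $\zeta\in\T^d$, let the point $a=(y,s)$ of the strip $\R\times I$ stand for the pair $z=\zeta+y\xi$, $\mu=\mu(s)$. We write $\E$ for the average over $\zeta\in\T^d$.

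For $|j|\le n$, the condition $z+j\mu\in\Hc$ defines a locally finite family of parallel lines $y+js=\text{constant}$. We call them lines of \emph{age} $j$. A point of the strip is \emph{regular} if it lies on no line, and it is a \emph{corner} if it lies on two lines of different ages. For small $\delta$, the number $N_c$ of corners with $|y|<2$ satisfies
\begin{equation}\label{eq:corners}
N_c\le C,\qquad \E\,N_c\le C\delta .
\end{equation}
The first bound holds because boundedly many lines meet this region. For the second, a corner satisfies $u^\top(z+j\mu)\in\Z$ and $u'^\top(z+j'\mu)\in\Z$ for some $u,u'\in\U$ and $j\ne j'$. If $u$ and $u'$ are parallel, then $(j-j')u''^\top\mu(s)\in\Z$ for a fixed nonzero common multiple $u''$. This is impossible for small $\delta$, by nonresonance. Otherwise $(u^\top\zeta,u'^\top\zeta)$ is uniform on $\T^2$, and the mean number of solutions in a region is its area times $|(j-j')(u^\top\xi)(u'^\top\xi)|$.

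A \emph{sheet} at a regular point is a sequence $(q_0,\dots,q_{n+1})$ with $q_0\in A_\mu(z)$ and $q_{i+1}=\tau_{z+i\mu}q_i$. By Eq.~\eqref{eq:bij}, for each $i$ the entry $q_i$ puts the $m$ sheets in bijection with $A_\mu(z+i\mu)$. The latter set depends only on the cells of $z+j\mu$ for $i-n\le j\le i-1$. The \emph{value} of the sheet is $F(z+i\mu,q_i,\mu)$, which does not depend on $i$.

The set of sheets is constant between the lines. We define two ways of transporting sheets across a line of age $j$, away from the corners:
\[
\begin{array}{lll}
\text{rule } -: & \text{keep } q_0 \text{ if } j\ge0, & \text{keep } q_n \text{ if } j\le-1;\\
\text{rule } +: & \text{keep } q_1 \text{ if } j\ge1, & \text{keep } q_{n+1} \text{ if } j\le0 .
\end{array}
\]
In each case the kept entry ranges over the same set on both sides of the line. The transport is thus a bijection, and crossing back gives its inverse. The two rules agree when $j\ne0$, because $q_1=\tau_zq_0$ and $q_{n+1}=\tau_{z+n\mu}q_n$.

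Let $a,a'$ be regular points such that the segment $[a,a']$ contains no corner. Define $\Gamma^\pm_\zeta(a,a')$ as the number of sheets of value $1$ at $a$ whose transport along this segment, by rule $\pm$, has value $1$ at $a'$. Set $\Gamma^\pm_\zeta=0$ if one of the points is outside the strip. Translating both points in $y$ amounts to translating $\zeta$, so the function
\[
K^\pm(v)=\E\int_I\Gamma^\pm_\zeta\big((y,s),(y,s)+v\big)\,ds,\qquad v\in\R^2,
\]
does not depend on $y$.

The shear $\Sigma(y,s)=(y+s,s)$, together with $\zeta\mapsto\zeta+\bar\mu$, replaces $z$ by $z+\mu$. It preserves segments, lowers ages by one, and turns rule $+$ into rule $-$. The two extreme ages make no difference, since $q_1$ is unchanged across a line of original age $-n$ or $n+1$. Hence $\Gamma^+_\zeta(a,a')=\Gamma^-_{\zeta+\bar\mu}(\Sigma a,\Sigma a')$ almost everywhere, and
\begin{equation}\label{eq:shear}
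K^+(y,h)=K^-(y+h,h)\qquad\text{for almost every }(y,h).
\end{equation}

\step{Step 2: a positive semidefinite approximation.}
For $(y,s)\ne0$, let $\psi(y,s)\in\R^4_+$ be the unit vector proportional to
\[
\big(y_+,\ (-y)_+,\ (s-|y|)_+,\ (-s-|y|)_+\big).
\]
Each coordinate of $\psi$ is positive exactly on an open convex set that does not contain the origin. The map $\psi$ is constant on $\{y\ge|s|\}$ and on $\{y\le-|s|\}$. It is homogeneous of degree zero and Lipschitz on the unit circle, so $|\psi(a+v)-\psi(a)|\le C\min(1,|v|/|a|)$. Define
\[
\omega(a,a')=\prod_{\text{corners } c}\psi(a-c)^\top\psi(a'-c),
\qquad
\widetilde\Gamma^\pm_\zeta=\omega\,\Gamma^\pm_\zeta .
\]
A factor equals $1$ unless the $y$-coordinate of $c$ is within $\delta$ of the interval between those of $a$ and $a'$. Let $\widetilde K^\pm$ be defined from $\widetilde\Gamma^\pm$ as $K^\pm$ is from $\Gamma^\pm$.

On the box $B=(-1,1)\times I$, there are vector-valued functions $f^\pm$, depending on $\zeta$, such that
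\begin{equation}\label{eq:gram}
\widetilde\Gamma^\pm_\zeta(a,a')=f^\pm(a)^\top f^\pm(a'),\qquad |f^\pm|^2\le m .
\end{equation}
To see this, list the corners $c_1,\dots,c_{N_c}$ with $|y|<2$, and put $\psi_\alpha(a)=\prod_i\psi_{\alpha_i}(a-c_i)$ for $\alpha\in\{1,2,3,4\}^{N_c}$. Then $\omega(a,a')=\sum_\alpha\psi_\alpha(a)\psi_\alpha(a')$ on $B$. The set $B\cap\{\psi_\alpha>0\}$ is convex and contains no corner. The lines cut it along disjoint chords, so the adjacency graph of the resulting regions is a tree. On this set we can therefore number the sheets from $1$ to $m$ in a way that is preserved by the transport. Let the coordinate $(\alpha,i)$ of $f^\pm(a)$ be $\psi_\alpha(a)$ times the value of the $i$-th sheet. This gives Eq.~\eqref{eq:gram}. All quantities that we average over $\zeta$ can be written in terms of $\widetilde\Gamma^\pm$, and so are measurable.

We next bound the approximation error for $|v|\le3\delta$. Since the factors of $\omega$ lie in $[0,1]$, and since $\min(1,x^2)\le x^{3/2}$,
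\[
1-\omega(a,a+v)\le\frac12\sum_c|\psi(a+v-c)-\psi(a-c)|^2
\le C\sum_{c:\ |a-c|\le5\delta}\frac{|v|^{3/2}}{|a-c|^{3/2}} .
\]
Integrate over the points $a\in(0,1)\times I$ such that $a+v$ is in the strip. Each corner contributes at most $C|v|^{3/2}\delta^{1/2}$. By Eq.~\eqref{eq:corners},
\begin{equation}\label{eq:approx}
|K^\pm(v)-\widetilde K^\pm(v)|\le C\,\delta^{3/2}|v|^{3/2}\qquad\text{for } |v|\le3\delta .
\end{equation}

\step{Step 3: a monotone quantity.}
Let $\rho$ be a smooth even probability density supported in $[-\frac12,\frac12]$. Put $\rho_\eps(y)=\eps^{-1}\rho(y/\eps)$ and $r_\eps=\rho_\eps*\rho_\eps$. For $|\theta|\le1$, define
\[
\kappa_\theta(y,h)=-\frac{\mathbf 1_{|h|\ge\eps^3}}{h}\,r_\eps'(y+\theta h),
\qquad
L^\pm(\theta)=\iint\kappa_\theta\,\widetilde K^\pm\,dy\,dh,
\]
and
\[
D^\pm(\theta)=\E\,\Big|\iint_B\rho_\eps'(y+\theta s)\,f^\pm(y,s)\,dy\,ds\Big|^2\ \ge0 .
\]
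Expanding the square and using $\int\rho_\eps'(x)\rho_\eps'(x+x')\,dx=-r_\eps''(x')$, we find
\[
D^\pm(\theta)=-\iint r_\eps''(y+\theta h)\,\widetilde K^\pm(y,h)\,dy\,dh .
\]
The derivative of $L^\pm$ is the same integral restricted to $|h|\ge\eps^3$. As $\|r_\eps''\|_{L^1}\le C\eps^{-2}$, we obtain
\begin{equation}\label{eq:monotone}
\frac{d}{d\theta}L^\pm(\theta)=D^\pm(\theta)+O(\eps),\qquad\text{uniformly in }\theta .
\end{equation}

\step{Step 4: changing the rule has a vanishing effect.}
We show that
\begin{equation}\label{eq:nojump}
L^+(0)-L^-(0)=o(1).
\end{equation}
We have $L^\pm(0)=-\E\int r_\eps'(y)\,H^\pm(y)\,dy$, where
\[
H^\pm(y)=\iint_{I\times I}\frac{\mathbf 1_{|s'-s|\ge\eps^3}}{s'-s}\ f^\pm(0,s)^\top f^\pm(y,s')\,ds\,ds' .
\]
Only $|y|\le\eps$ matters. Let $Z_\eps$ be the set of $\zeta$ such that the segment $\zeta+[-\eps,\eps]\xi$ meets $\Hc$. Its measure is at most $C\eps$. If $\zeta\notin Z_\eps$, no line of age $0$ is crossed, and $H^+(y)=H^-(y)$.

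By antisymmetry, $H^\pm(0)=0$. The truncated Hilbert transform has norm at most $\pi$ on $L^2$, whatever the truncation. Hence $|H^\pm(y)|\le C\|f^\pm(y,\cdot)-f^\pm(0,\cdot)\|_{L^2(I)}$. Since $\|r_\eps'\|_{L^1}\le C/\eps$, the Cauchy--Schwarz inequality reduces Eq.~\eqref{eq:nojump} to
\begin{equation}\label{eq:osc}
\sup_{|y|\le\eps}\ \frac1\eps\int_{Z_\eps}\int_I|f^\pm(y,s)-f^\pm(0,s)|^2\,ds\,d\zeta=o(1).
\end{equation}

Fix $y$ and one of the two rules. Call $(\zeta,s)\in Z_\eps\times I$ \emph{bad} if some sheet changes its value under the transport from $(0,s)$ to $(y,s)$. By Eq.~\eqref{eq:gram}, the integrand in Eq.~\eqref{eq:osc} is at most
\[
m\,\mathbf 1_{\text{bad}}+2m\big(1-\omega((0,s),(y,s))\big).
\]
The integral of the second term over $s$ is at most $CN_c\int_\R\min(1,\eps^2/s^2)\,ds\le C\eps$. It thus remains to show that the bad pairs have measure $o(\eps)$, uniformly in $y$.

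Fix $\gamma>0$ and let $N=\lfloor\gamma/\eps\rfloor$, which exceeds $2n$ for small $\eps$. Call $(\zeta,s)\in Z_\eps\times I$ \emph{isolated} if $\zeta+j\mu(s)\notin Z_\eps$ for $0<|j|\le N$. For fixed $\zeta$ and $j\ne0$, the map $s\mapsto u^\top(\zeta+j\mu(s))$ is affine with slope $j\,u^\top\xi$. The set of $s\in I$ with $\zeta+j\mu(s)\in Z_\eps$ therefore has measure at most $C\eps$. So the pairs that are not isolated have measure at most $CN\eps^2\le C\gamma\eps$.

Now take an isolated bad pair. Discarding a null set, assume that the full orbit of $\zeta$ avoids $\Hc$. The points $\zeta+j\mu(s)$ and $\zeta+y\xi+j\mu(s)$ lie in the same cell for $0<|j|\le N$, and the transport crosses only lines of age $0$. Set
\[
\Delta_y=\big\{(z,s)\in\T^d\times I:\ F(z,q,\mu(s))\ne F(z+y\xi,q,\mu(s))\text{ for some } q\big\}.
\]
Under rule $+$, the two sheets with different values share $q_{n+1}$, and the same maps are applied to this state afterwards. By invariance of $F$, we get $(\zeta+i\mu(s),s)\in\Delta_y$ for $n<i\le N$. Under rule $-$, they share $q_0$. By Eq.~\eqref{eq:bij}, this state has preimages along the common past itinerary, and we get $(\zeta-i\mu(s),s)\in\Delta_y$ for $1\le i\le N$.

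In both cases we have at least $N-n$ measure-preserving images of the set of isolated bad pairs inside $\Delta_y$. They are disjoint, by the definition of isolation. This set thus has measure at most $|\Delta_y|/(N-n)\le C\eps|\Delta_y|/\gamma$. Translation is continuous in $L^1$, so $\sup_{|y|\le\eps}|\Delta_y|=o(1)$. Since $\gamma$ is arbitrary, Eqs.~\eqref{eq:osc} and~\eqref{eq:nojump} follow.

\step{Step 5: approximate periodicity.}
Let $\chi$ be a smooth probability density supported in $(0,\frac12)$. We show that
\begin{equation}\label{eq:periodic}
\Big|\int\chi(\theta)\big(L^+(\theta)-L^-(\theta-1)\big)\,d\theta\Big|\le C\delta^2+o(1).
\end{equation}
By Eq.~\eqref{eq:shear}, $\iint\kappa_\theta K^+=\iint\kappa_{\theta-1}K^-$. It is thus enough to bound $\iint\bar\kappa\,(K^\pm-\widetilde K^\pm)$, where $\bar\kappa=\int\bar\chi(\theta)\kappa_\theta\,d\theta$ and $\bar\chi$ is $\chi$ or $\chi(\cdot+1)$. Integration by parts in $\theta$ gives
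\[
\bar\kappa(y,h)=\frac{\mathbf 1_{|h|\ge\eps^3}}{h^2}\int\bar\chi'(\theta)\,r_\eps(y+\theta h)\,d\theta .
\]
This formula and the definition of $\kappa_\theta$ yield $\int|\bar\kappa(y,h)|\,dy\le C\min\big(h^{-2},(\eps|h|)^{-1}\big)$. Moreover, $\bar\kappa$ vanishes for $|y|>|h|+\eps$, while $K^\pm$ and $\widetilde K^\pm$ vanish for $|h|\ge\delta$. By Eq.~\eqref{eq:approx},
\[
\iint|\bar\kappa|\,|K^\pm-\widetilde K^\pm|
\le C\delta^{3/2}\Big(\int_\eps^\delta\frac{dh}{h^{1/2}}+\eps^{1/2}\int_{\eps^3}^{\eps}\frac{dh}{h}\Big)
\le C\delta^2+o(1).
\]

\step{Step 6: conclusion.}
By Eqs.~\eqref{eq:monotone} and~\eqref{eq:nojump}, for $\theta\in(0,\frac12)$,
\[
L^+(\theta)-L^-(\theta-1)=\int_0^\theta D^++\int_{\theta-1}^0D^-+o(1).
\]
Since $D^\pm\ge0$, Eq.~\eqref{eq:periodic} gives
\begin{equation}\label{eq:energy}
\int_{-1/2}^0D^-(\theta)\,d\theta\le C\delta^2+o(1).
\end{equation}

Let $\Pi\times\{q\}$ be a piece at $\bar\mu$, and let $O$ be a ball whose closure lies in $\Pi$. If $\delta$ is small and $\zeta\in O$, no line meets $[-2\delta,2\delta]\times I$. On $[-\delta,\delta]\times I$ we then have $\omega=1$, the transport is trivial, and $\widetilde\Gamma^-_\zeta$ is the Gram kernel of the vector $(F(z,q',\mu))_{q'\in A_{\bar\mu}(\zeta)}$. Put
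\[
G_\delta(z)=\frac2\delta\int_{-1/2}^0\int_0^\delta F(z-\theta s\xi,\ q,\ \mu(s))\,ds\,d\theta .
\]
In Eq.~\eqref{eq:energy}, keep only $\zeta\in O$ and the coordinate $q$, and apply Jensen's inequality in $\theta$. This gives
\[
\int_O\Big(\int\rho_\eps'(y)\,G_\delta(\zeta+y\xi)\,dy\Big)^2d\zeta\le C+o(1).
\]
Letting $\eps\to0$, we get $\|\partial_\xi G_\delta\|_{L^2(O)}\le C$, with the derivative taken in the sense of distributions. As $\delta\to0$, Eq.~\eqref{eq:lebesgue} shows that $G_\delta\to F(\cdot,q,\bar\mu)$ in $L^1$. Hence $\partial_\xi F(\cdot,q,\bar\mu)\in L^2(O)$.

Apply this to $d$ linearly independent choices of $\xi$. For almost every $\bar\mu$, we find that $F(\cdot,q,\bar\mu)$ belongs to the Sobolev space $H^1(O)$. A function in $H^1(O)$ with values in $\{0,1\}$ is almost everywhere constant. As $\Pi$ is connected, the proposition follows.
\end{proof}

\subsection{Convergence analysis}

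\begin{proposition}\label{prop:unique}
For almost every $\mu$ and every horizon at $\mu$, the following holds. Let $\mu^{(l)}\to\mu$. Let $\nu_l$ be probability measures carried by $\A^i_{\mu^{(l)}}$ such that $\int(g\circ T_{\mu^{(l)}}-g)\,d\nu_l\to0$ for every continuous $g$. Then $\nu_l\to\lambda^i_\mu$ weakly, and the law of the output under $\nu_l$ tends to $P_i(\mu)$.
\end{proposition}

\begin{proof}
Take $g$ in a countable dense set of continuous functions on $\T^d\times Q$, and take $c$ rational. Apply Proposition~\ref{prop:regular} to the indicator of
\[
\Big\{(z,q,\mu):\ \limsup_{t\to\infty}\frac1t\sum_{j<t}g(T_\mu^j(z,q))>c\Big\}.
\]
For almost every $\mu$, all these indicators are almost everywhere constant on each piece, and hence, by invariance, on each component. By Birkhoff's theorem, each $\lambda^i_\mu$ is ergodic.

Fix such a nonresonant $\mu$, and let $\nu$ be a weak limit point of $(\nu_l)$. Its projection on $\T^d$ is invariant under the rotation by $\mu$, so it is Lebesgue measure. Thus $\nu\le\lambda$, and $\nu$ gives no mass to the sets $(\Hc-j\mu)\times Q$.

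Three facts follow. First, $g\circ T_\mu$ is $\nu$-almost everywhere continuous and is the uniform limit of $g\circ T_{\mu^{(l)}}$, so $\nu$ is invariant under $T_\mu$. Second, a compact set that avoids the sets $(\Hc-j\mu)\times Q$ for $|j|\le n$ and avoids $\A^i_\mu$ also avoids $\A^i_{\mu^{(l)}}$ for large $l$. So $\nu$ is carried by $\A^i_\mu$. Third, the output is a $\nu$-almost everywhere continuous function. An invariant probability measure that is absolutely continuous with respect to an ergodic one equals it. Hence $\nu=\lambda^i_\mu$, and both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $\Nc$ consist of the resonant vectors, which include the boundary of $\M$, and of the exceptional sets of Proposition~\ref{prop:unique} for the countably many automata. For $\mu\notin\Nc$, a stable run eventually stays in one component $\A^i_\mu$, by Proposition~\ref{prop:attractor}. Proposition~\ref{prop:unique} applies to its empirical measures from that time on, with $\mu^{(l)}=\mu$. This proves (a).

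For herding, one automaton and one horizon serve for all runs and all $\mu'$ near $\mu$. This proves (b).

For (c), the map $(z,q)\mapsto w$ is a translation on each piece of $\A^i_\mu$. Herding has no memory, so $\tau_zq$ depends only on $w$. By Eq.~\eqref{eq:bij}, the map $(z,q)\mapsto w$ is therefore injective on $\A^i_\mu$. It sends $\lambda^i_\mu$ to the uniform distribution on a finite union of polytopes of volume $\lambda(\A^i_\mu)$.
\end{proof}

\section{Herding and maximum entropy}

We can now decide when the limit is the intended one.

\begin{theorem}\label{thm:maxent}
\leavevmode
\begin{itemize}
\item[(a)] Suppose that $\Phi$ is not an independence model. For almost every $\mu\in\M$, every stable run of every scheme converges to a distribution whose entropy is strictly smaller than that of $p_\mu$. In particular, this holds for every run of herding.
\item[(b)] Suppose that $\X=J_1\times\dots\times J_r$ and that $\Phi$ is the concatenation of the indicator vectors of the coordinates. For every nonresonant $\mu\in\M$, every run of herding converges to $p_\mu$.
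\end{itemize}
\end{theorem}

The null set in (a) is common to all schemes, so choosing the scheme or the initialization as a function of $\mu$ does not help. Part (b) shows that the exception in (a) is needed. It contains the case $\Phi(x)=x\in\{-1,1\}^r$ conjectured by \citet{bach12}. It is essentially known \citep{bornn13,adler17}, and we include a short proof. Part (a) rests on the following classification.

\begin{proposition}\label{prop:poly}
If $\mu\mapsto p_\mu$ is a polynomial map, then $\Phi$ is an independence model.
\end{proposition}

\begin{proof}
Let $V=\Phi(\X)$, and write $p_v$, for $v\in V$, for the polynomials that make up $p_\mu$. The identities $\sum_vp_v(\mu)=1$ and $\sum_vp_v(\mu)\,v=\mu$ hold on all of $\R^d$.

\step{Factorization.}
Let $g$ be an irreducible factor of some $p_v$, and let $\ell(v)$ be its multiplicity in $p_v$. If integers $n_v$ satisfy $\sum n_v=0$ and $\sum n_vv=0$, then $\prod p_v^{n_v}=1$, and so $\sum n_v\ell(v)=0$. Such integer vectors span all affine dependencies of $V$. Hence $\ell$ extends to a nonzero affine function on $\R^d$. This function equals $\sum_v\ell(v)p_v$, which is divisible by $g$. So $g$ is proportional to $\ell$. Listing all the factors, we get
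\[
p_v(\mu)=c_v\prod_j\ell_j(\mu)^{\ell_j(v)} .
\]
The $\ell_j$ are nonconstant affine functions with nonnegative integer values on $V$, and so they are positive in the interior of $\M$. Evaluating at an interior point shows that $c_v>0$ and that $\log c_v$ is affine in $v$. No $\ell_j$ divides $\sum_vp_v=1$. Each $\ell_j$ thus vanishes at a point of $V$, and hence at a vertex of $\M$.

\step{Expansion at a vertex.}
Let $v$ be a vertex of $\M$. By continuity, $p_v(v)=1$ and $p_{v'}(v)=0$ for $v'\ne v$. Set
\[
Z=\{j:\ell_j(v)=0\},\qquad b_j(v)=\log\max(\ell_j(v),1),\qquad
\beta(v')=c_{v'}\exp\Big(\sum_j\ell_j(v')\,b_j(v)\Big),
\]
and write $\ell_Z=(\ell_j)_{j\in Z}$. The term of lowest order of $p_{v'}$ at $v$ is $\beta(v')\prod_{j\in Z}\ell_j^{\ell_j(v')}$. The terms of first order in $\mu-v=\sum_{v'}p_{v'}(\mu)(v'-v)$ therefore give
\begin{equation}\label{eq:first}
\mu-v=\sum_{j\in Z}\ell_j(\mu)\sum_{v':\ \ell_Z(v')=e_j}\beta(v')\,(v'-v).
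\end{equation}
So $\ell_Z$ is injective, and each inner sum has at most one term. Applying the linear part of $\ell_j$, for $j\in Z$, shows that the $j$-th inner sum has exactly one term $v^j$, and that $\beta(v^j)=1$. By Eq.~\eqref{eq:first}, the points $v$ and $v^j$ affinely span $\R^d$. Since $\beta(v)=1$ and $\log\beta$ is affine, $\beta$ is identically $1$.

\step{The exponents are $0$ or $1$.}
We have shown that $\sum_j\ell_j(\cdot)\,b_j(v)=-\log c_{(\cdot)}$ on $V$, for every vertex $v$. Subtract these identities for two vertices $v$ and $v'$, evaluate at $v$ and at $v'$, and subtract again:
\[
\sum_j\big(\ell_j(v)-\ell_j(v')\big)\big(b_j(v)-b_j(v')\big)=0 .
\]
Every term is nonnegative, so $b_j(v)=b_j(v')$ for all $j$. As $\ell_j$ vanishes at some vertex, $b_j$ vanishes at all vertices. Thus $\ell_j$ takes only the values $0$ and $1$ on $V$, and all the constants $c_v$ equal $1$.

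\step{The product structure.}
Fix a vertex $v$ again. The terms of first order in $\sum_{v'}p_{v'}=1$ show that $\sum_j\ell_j$ is constant. Hence, for each $j\in Z$, exactly one index $\pi(j)\notin Z$ has $\ell_{\pi(j)}(v^j)=0$. For $i\notin Z$, put $J_i=\{i\}\cup\pi^{-1}(i)$. These blocks partition the indices, and applying the linear part of $\ell_i$ to Eq.~\eqref{eq:first} gives $\sum_{j\in J_i}\ell_j=1$.

Each $v'\in V$ thus selects exactly one index with $\ell_j(v')=1$ in each block. This defines an injection of $V$ into $\prod_iJ_i$. It is onto, because
\[
\sum_{v'\in V}\prod_j\ell_j^{\ell_j(v')}=1=\prod_i\sum_{j\in J_i}\ell_j
\]
and every monomial on the right is positive in the interior of $\M$. The functions $\ell_j$ are the indicators of the values of the coordinates. By Eq.~\eqref{eq:first}, they and the constants span all affine functions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:maxent}]
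(a) By Proposition~\ref{prop:poly}, for each $P\in\mathcal{P}$ the analytic map $\mu\mapsto p_\mu-P(\mu)$ is not identically zero. Its zero set is therefore null. Since $\mathcal{P}$ is countable, almost every $\mu$ satisfies
\begin{equation}\label{eq:generic}
p_\mu\ne P(\mu)\qquad\text{for all } P\in\mathcal{P}.
\end{equation}
By Theorem~\ref{thm:limit}, the limit of a stable run then differs from $p_\mu$. It has moments $\mu$, so its entropy is smaller.

(b) Herding runs separately in each block. Consider a block with $k$ values, in indicator coordinates, with weights normalized so that $\sum_iw_i=0$. The selected coordinate is nonnegative. Hence $w_i\ge\mu_i-1$ at all times after $i$ is first selected. Every value is selected at some time, since the moments are matched. Eventually the weights therefore satisfy $w_i\ge\mu_i-1$ for all $i$.

Let $O$ be the set of zero-sum vectors with $\mu_i-1<w_i<\mu_i$ for all $i$. It is relatively open and contains $(\mu_i-1/k)_i$. Any nonzero lattice translate of a point of $O$ violates one of the inequalities $w_i\ge\mu_i-1$. So, at large times, whenever the torus coordinate of the block lies in the projection of $O$, it determines the weights of the block. Such visits occur with bounded gaps. Going back to the last one shows that, after the last tie, the output of the block is a fixed function of its torus coordinate, and that this function is constant on finitely many polytopes. The torus coordinates of the blocks are jointly equidistributed. The limit is therefore a product distribution with moments $\mu$, which is $p_\mu$.
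\end{proof}

Empirical moments are rational, and so they lie in the excluded null set. The next result shows that the bias is present for them too.

\begin{corollary}\label{cor:data}
Suppose that $\Phi$ is not an independence model. For almost every $\mu$, there is a constant $c>0$ with the following property. Let $\mu^{(l)}$ be the empirical moments of the first $l$ terms of an i.i.d.\ sample from $p_\mu$. Let $\hat p^{(l)}$ be the limiting distribution of herding with moments $\mu^{(l)}$, with any initialization and with ties broken by the lexicographic order on $\Phi(\X)$. Then, almost surely, $\hat p^{(l)}$ exists for large $l$ and
\[
\liminf_{l\to\infty}\|\hat p^{(l)}-p_\mu\|_1\ge c .
\]
\end{corollary}

\begin{proof}
Take $\mu\notin\Nc$ satisfying Eq.~\eqref{eq:generic}. Almost surely $\mu^{(l)}\to\mu$. For large $l$, the weights are bounded and lie in $w_0+l^{-1}\Z^d$, so the run is eventually periodic.

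The lexicographic order on the finite set $\Phi(\X)$ is induced by all vectors of some open cone. Add a small generic vector of this cone to $w_0$. This leaves the samples unchanged and moves the finite orbit off $\Hc$. The cycle then lies in one component $\A^i_{\mu^{(l)}}$, and the uniform measure on it is invariant. By Proposition~\ref{prop:unique}, every limit point of $\hat p^{(l)}$ is one of the finitely many $P_i(\mu)$. We can take $c=\min_i\|P_i(\mu)-p_\mu\|_1$.
\end{proof}

\section{Examples}

We first identify the graphical models to which Theorem~\ref{thm:maxent}(a) applies, and then compute one limit exactly.

\subsection{Graphical models}

Let $\X=\prod_i\X_i$, with $|\X_i|\ge2$. Let $\mathcal{C}$ be a family of sets of variables that covers all variables and in which no set contains another. Suppose that the affine functions of $\Phi$ are the sums $\sum_{C\in\mathcal{C}}g_C(x_C)$. For a pairwise Markov random field, $\mathcal{C}$ consists of the edges and the isolated vertices.

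\begin{proposition}
This model is an independence model if and only if the sets in $\mathcal{C}$ are pairwise disjoint.
\end{proposition}

\begin{proof}
Disjoint sets clearly give an independence model. Conversely, suppose that the affine functions of $\Phi$ are the additive functions of some coordinates $y_1,\dots,y_r$. An additive function with two nonconstant terms takes at least three values. So each event $\{x_C=c\}$ depends on a single coordinate. Two disjoint nonempty events of this kind must depend on the same coordinate, and hence $x_C$ is a function of one coordinate $y_{i(C)}$.

If distinct sets $C$ and $C'$ share a variable, then $i(C)=i(C')$. Every function of $x_{C\cup C'}$ is then affine in $\Phi$. But no set in $\mathcal{C}$ contains $C\cup C'$. A product $\prod_{i\in C\cup C'}g_i(x_i)$ of nonzero centered functions is therefore orthogonal, under the uniform distribution, to all affine functions of $\Phi$. This is a contradiction.
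\end{proof}

With full node and edge features, herding thus misses $p_\mu$ for almost every $\mu$ as soon as two edges share a vertex. This already happens on a chain of three spins.

\subsection{An exact limit}

Consider the hard-core model on a path of three sites, with $\X=\{000,100,010,001,101\}$ and $\Phi(x)=x$.

\begin{proposition}
Let $\mu$ be nonresonant, with $0<\mu_2<\min(\mu_1,\mu_3)$ and $\max(\mu_1,\mu_3)<\frac13$. Then herding started at $w_0=\mu$ satisfies
\[
\lim_{t\to\infty}\hat p_t(101)=\mu_1\mu_3+\tfrac12\mu_2^2(\mu_1+\mu_3)
\ <\ \frac{\mu_1\mu_3}{1-\mu_2}=p_\mu(101).
\]
\end{proposition}

\begin{proof}
Compare with herding on three unconstrained bits, whose weight vector $\bar w$ is equidistributed in $\prod_i(\mu_i-1,\mu_i]$. Say that site $i$ is \emph{due} when $\bar w_i>0$. A site is due at most once in any three consecutive steps, and sites $1$ and $3$ are due together with frequency $\mu_1\mu_3$.

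The two runs agree until site $2$ is due. If then $\bar w_2>(\bar w_1)_++(\bar w_3)_+$, site $2$ is selected, and any neighbor that is due is delayed by one step. Otherwise, at least one neighbor is selected on time, and site $2$ and any delayed neighbor are selected within the next two steps. In both cases the runs agree again after three steps.

The number of joint selections of sites $1$ and $3$ changes only in the first case. It increases by one exactly when one neighbor is due at once and the other is due at the next step. This is the event $\{0<\bar w_1<\bar w_2,\ -\mu_3<\bar w_3<0\}$ or its mirror image. Their volumes are $\frac12\mu_2^2\mu_3$ and $\frac12\mu_2^2\mu_1$, which gives the limit.

Under $p_\mu$, sites $1$ and $3$ are independent given that site $2$ is empty, which gives the value of $p_\mu(101)$. The inequality follows from $\frac12\mu_2^2(\mu_1+\mu_3)<\mu_1\mu_2\mu_3$.
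\end{proof}

Herding runs separately on disjoint copies of this model. If their parameters stay in a compact subset of the region above, subadditivity of entropy shows that the entropy deficit grows linearly with the number of copies.

\section{Conclusion}

On a discrete Markov random field, and for almost every moment vector, herding does learn a distribution. It is the law of the most probable state under a weight vector drawn uniformly from a polyhedral set. Its probabilities are polynomials in the moments, whereas maximum entropy probabilities are polynomials only for independent variables. The agreement that \citet{bach12} observed on independent bits and the failures that they observed with interactions are thus the two sides of an exact classification.

For the schemes considered here, fast moment matching and exact recovery of $p_\mu$ are incompatible outside the independence models. Some restriction on the algorithm is necessary. Herding with one indicator feature per state and target $p_\mu$ achieves both goals, but it needs $p_\mu$ as its input.

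Several questions remain. Our null set is not explicit, and the proof gives neither a rate of convergence for $\hat p_t$ nor a general lower bound on the entropy deficit. We have not determined when the limit is independent of the initialization. Finally, irrational features and the line-search variants of herding have in general no rotation factor, and our method does not apply to them.

\end{document}
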